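# Convergence of a simple relative error criterion for augmented Lagrangians with gradient inner loops

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the rule that ends an augmented Lagrangian subproblem once its gradient is at most a fixed multiple of the violation of feasibility and complementarity. Eckstein and Silva found this rule effective and left its convergence on convex problems open. With fixed parameters and an unrestricted subproblem solver, it can diverge. We prove that it is valid for a warm-started projected gradient solver whose stepsizes are capped and whose last step is shortened when it overshoots the test. On every convex problem with a KKT point and locally Lipschitz gradients, for every tolerance and all penalty parameters bounded away from zero, the KKT residual then decreases monotonically to zero. For bounded penalty parameters, we also obtain convergence of objective values, a sublinear rate, and linear convergence under a Lipschitz error bound. With a constant penalty parameter and a multiplier step relaxed by a factor below 2/5, both the primal and the dual sequences converge without any further regularity. The analysis replaces Fejér monotonicity by estimates for a Lyapunov function that subtracts a squared Lagrangian gap from the squared distance to a solution.

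**Mathematics Subject Classification** 90C25 · 90C30

## 1 Introduction, motivation, and summary

This paper concerns the simplest relative rule for truncating the subproblems of the method of multipliers. The model problem is

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad x\in B. \tag{1}$$

Here $B\subseteq\mathbb R^n$ is nonempty, closed and convex, and $h$ is affine. The function $f$ and the components of $g$ are convex on $\mathbb R^n$, with locally Lipschitz gradients. Given multipliers $p^{k-1}=(\lambda^{k-1},\mu^{k-1})$ and a penalty parameter $c_k>0$, put

$$\begin{aligned}\phi_k(x)&=f(x)+\langle\lambda^{k-1},h(x)\rangle+\tfrac{c_k}{2}\|h(x)\|^2+\tfrac1{2c_k}\big(\|\max\{0,\mu^{k-1}+c_kg(x)\}\|^2-\|\mu^{k-1}\|^2\big),\\ u_k(x)&=\big(-h(x),\ \min\{\mu^{k-1}/c_k,\,-g(x)\}\big).\end{aligned}\tag{2}$$

Iteration $k$ minimizes $\phi_k$ approximately over $B$, obtaining $x^k$ and $y^k\in\nabla\phi_k(x^k)+N_B(x^k)$, where $N_B$ is the normal cone map. It then sets $u^k=u_k(x^k)$ and $p^k=p^{k-1}-c_ku^k$.

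The vector $y^k$ is the error in stationarity, and $u^k$ is the error in feasibility and complementarity. It is therefore natural to end the subproblem when

$$\|y^k\|^2\le\sigma\|u^k\|^2 \tag{3}$$

for a fixed $\sigma>0$. Eckstein and Silva used (3) as a heuristic in [5]. In [6], they proved convergence under the stronger condition

$$\tfrac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\sigma\|u^k\|^2,\qquad w^k=w^{k-1}-c_ky^k, \tag{4}$$

with $\sigma<1$. The auxiliary vector $w^{k-1}$ need not approach $x^k$, so (4) may require $y^k$ to be of order $\|u^k\|^2$. In their experiments, (3) was slightly faster than (4), and they posed its convergence in the convex case as an open question [6, (59) and Sect. 7].

Later work on (4) has established convergence of the dual sequence [1], linear rates [21], and relaxed and proximal variants [7,22]. All of it retains the auxiliary sequence. Tests resembling (3) have been justified in more restricted settings:

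- for linear saddle point systems with a small tolerance [8];
- for strictly convex quadratic programs with adaptively increased penalties [2,3];
- locally, under second-order conditions and with large penalties [9].

A separate line of research prescribes the number of inner steps [12,20]. In particular, Xu [20] obtains primal-dual convergence with one gradient step per relaxed multiplier update. Under (3), the number of inner steps is outside our control, so the ratio of the effective primal and dual stepsizes can oscillate indefinitely. Analyses of residual balancing, such as [10], exclude this behavior by a summability assumption. Other methods are designed for optimal gradient complexity [18], a goal we do not pursue here.

We show that the validity of (3) depends on how the subproblem solver reaches its answer. For any fixed $\sigma$ and penalty parameter, (3) permits divergence on a one-variable problem, even with warm starts and exact line searches.

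Suppose instead that the solver takes projected gradient steps from $x^{k-1}$, with stepsizes at most $c_k/(100\sigma)$. It stops as soon as (3) holds, shortening the last step if that step passes the threshold by too much. Section 5 gives the details, and no problem constants are needed. If (1) has a KKT point, we prove the following for every $\sigma>0$.

- If $\inf_k c_k>0$, then $\|u^k\|$ decreases monotonically to zero, and $y^k\to0$.
- If also $\sup_k c_k<\infty$, then $f(x^k)$ tends to the optimal value and $\|u^k\|=O(k^{-1/4})$. The rate is $o(k^{-1/2})$ if the KKT set is bounded. For linear and convex quadratic programs with polyhedral $B$, the primal-dual sequence converges linearly, with no threshold on $\sigma$ or $c_k$.
- Suppose the penalty parameter is constant, and both the multiplier step and the stepsize cap are multiplied by a factor $\gamma\in(0,2/5)$. Then $(x^k,p^k)$ converges to a KKT point and $\|u^k\|=o(k^{-1/2})$, with no further assumption.

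For comparison, the global results for (4) in [1,6,7] do not assert that $\{x^k\}$ is bounded.

Section 2 recalls the duality framework, and Sect. 3 formulates an abstract method within it. Section 4 contains the convergence analysis. Section 5 implements the method for (1), Sect. 6 gives the divergent example, and Sect. 7 discusses what remains open.

## 2 The parametric duality framework

As in [6], we use the framework of [15, Sects. 29–30 and 37]. Let $F:\mathbb R^n\times\mathbb R^m\to(-\infty,+\infty]$ be closed, proper and convex, and define

$$L(x,p)=\inf_u\{F(x,u)-\langle u,p\rangle\},\qquad Q(y,p)=\inf_x\{L(x,p)-\langle x,y\rangle\}.$$

The primal problem minimizes $F(\cdot,0)$, and the dual problem maximizes $Q(0,\cdot)$. We write $(y,u)\in\partial L(x,p)$ when $(y,p)\in\partial F(x,u)$. In that case,

$$L(x,p)=F(x,u)-\langle u,p\rangle=Q(y,p)+\langle x,y\rangle. \tag{5}$$

The operator $\partial L$ is maximal monotone, so its graph is closed. Its zeros form the closed convex set $Z^*$ of saddle points. On $Z^*$, the function $L$ equals the common optimal value $L^*$.

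Let $\beta\ge0$ be such that $F(x,u)-\frac\beta2\|u\|^2$ is convex. The value $\beta=0$ is always allowed, and only Proposition 2 uses a positive one. If $(y,u)\in\partial L(x,p)$, then for all $(x',u')$,

$$F(x',u')-\langle u',p\rangle\ge L(x,p)+\langle y,x'-x\rangle+\tfrac\beta2\|u'-u\|^2. \tag{6}$$

Applying (6) in both directions between $(x,p)$ and a saddle point $(x^*,p^*)$ gives

$$\tfrac\beta2\|u\|^2-\langle u,p-p^*\rangle\le L(x,p)-L^*\le\langle y,x-x^*\rangle. \tag{7}$$

The augmented Lagrangian of iteration $k$ is

$$L_k(x)=\min_u\big\{F(x,u)-\langle u,p^{k-1}\rangle+\tfrac{c_k}2\|u\|^2\big\}. \tag{8}$$

Where it is finite, the minimizer $u_k(x)$ is unique. Moreover, $y\in\partial L_k(x)$ if and only if $(y,u_k(x))\in\partial L(x,p^{k-1}-c_ku_k(x))$.

To model (1), let $F(x,(u_1,u_2))=f(x)$ when $x\in B$, $h(x)+u_1=0$ and $g(x)+u_2\le0$, and let $F=+\infty$ elsewhere. The saddle points are then the KKT points. The function $L_k$ is $\phi_k$ plus the indicator of $B$, and $u_k$ is given by (2).

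## 3 An abstract method of multipliers with descent runs

We first isolate the property required of the inner loop.

**Definition** A *descent run* for $L_k$ is a list of points $x_0,\dots,x_J\in\operatorname{dom}L_k$, with stepsizes $\tau_j>0$ and slopes $Y_j\ge0$ for $1\le j\le J$, such that

$$L_k(x_j)+\tfrac{\tau_j}2Y_j^2+\tfrac1{2\tau_j}\|x_j-x\|^2\le L_k(x)+\tfrac1{2\tau_j}\|x_{j-1}-x\|^2\qquad\forall x\in\mathbb R^n, \tag{9}$$

and such that the speeds $G_j=\|x_j-x_{j-1}\|/\tau_j$ satisfy

$$G_1\ge Y_1\ge G_2\ge Y_2\ge\dots\ge G_J\ge Y_J. \tag{10}$$

We allow $J=0$.

Exact proximal steps form a descent run with $Y_j=G_j$. Sufficiently short projected gradient steps also form a descent run, as Sect. 5 verifies. Inequalities of this kind are familiar from sharp analyses of gradient methods; see [19].

Given $\sigma>0$, the abstract method consists of the following conditions for $k\ge1$:

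$$(y^k,u^k)\in\partial L(x^k,p^k),\qquad p^k=p^{k-1}-c_ku^k, \tag{11}$$

$$\|y^k\|^2\le\sigma\|u^k\|^2. \tag{12}$$

For $k\ge2$, we also require a descent run for $L_k$ from $x_0=x^{k-1}$ to $x_J=x^k$ with

$$\sigma\tau_j\le c_k/100\quad\text{and}\quad Y_j^2\ge\sigma\|u^k\|^2\qquad(1\le j\le J). \tag{13}$$

Condition (12) says that the run has gone far enough. The second part of (13) says that it has not gone too far. There is no bound on the length of a run, and no relation is imposed between the lengths of successive runs.

If $u^k=0$, then $(x^k,p^k)$ is a saddle point and the method stops. We therefore consider infinite sequences with $u^k\ne0$, and write

$$z^k=(x^k,p^k),\qquad r_k=\|u^k\|.$$

By (12), $r_k$ equals the weighted KKT residual $\max\{\|u^k\|,\|y^k\|/\sqrt\sigma\}$.

## 4 Convergence analysis of the abstract method

**Proposition 1** *Suppose that $Z^*\neq\emptyset$, $\sigma>0$ and $\underline c=\inf_kc_k>0$, and let the sequences obey (11)–(13).*

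*(a) The sequence $\{r_k\}$ is nonincreasing and tends to zero. Hence $y^k\to0$, and every accumulation point of $\{z^k\}$ is a saddle point.*

*If also $\bar c=\sup_kc_k<\infty$, then the following hold.*

*(b) We have $r_k=O(k^{-1/4})$, and both $F(x^k,u^k)$ and $Q(y^k,p^k)$ tend to $L^*$. Accumulation points of $\{x^k\}$ are primal solutions, and those of $\{p^k\}$ are dual solutions.*

*(c) If $Z^*$ is bounded, then $\{z^k\}$ is bounded and $r_k=o(k^{-1/2})$.*

*(d) Suppose that, for some $\kappa,\epsilon>0$ and $\alpha\in(0,1]$,*

$$\operatorname{dist}(z,Z^*)\le\kappa\|v\|^\alpha\quad\text{whenever } v\in\partial L(z)\text{ and }\|v\|\le\epsilon. \tag{14}$$

*Then $\{z^k\}$ converges to a saddle point. If $\alpha=1$, both $\{z^k\}$ and $\{r_k\}$ converge R-linearly.*

By Robinson's theorem [14], (14) holds with $\alpha=1$ whenever the graph of $\partial L$ is a finite union of polyhedra. This covers linear and convex quadratic programs.

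Throughout the proofs we take $\sigma=1$. This is achieved by the change of variables $x\mapsto\sqrt\sigma x$, which multiplies stepsizes by $\sigma$ and divides $y^k$, speeds and slopes by $\sqrt\sigma$.

For a saddle point $z^*=(x^*,p^*)$, define

$$E_k=L(z^k)-L^*,\qquad e_k=E_k/r_k,\qquad V_k=\|z^k-z^*\|^2-e_k^2. \tag{15}$$

From (7) and (12),

$$-\|p^k-p^*\|\le e_k\le\|x^k-x^*\|. \tag{16}$$

Thus $V_k\ge0$. Since $e_k$ does not depend on $z^*$, we also have $|e_k|\le D_k$, where $D_k=\operatorname{dist}(z^k,Z^*)$.

The following formal calculation motivates (15), but is not used in the proof. Let $\dot x=-ay$ and $\dot p=-bu$, with arbitrary time-varying $a,b\ge0$. Suppose that $\|y\|=\|u\|=r$ and that $r$ is nonincreasing. Then $\dot E=(b-a)r^2$, and (7) gives

$$\tfrac{d}{dt}\|z-z^*\|^2\le2(b-a)E=2E\dot E/r^2\le\tfrac d{dt}(E^2/r^2).$$

Hence $V$ does not increase, however the ratio $a/b$ varies. The next three lemmas control the errors that arise in discrete time.

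### 4.1 One outer iteration

Fix $k\ge2$, and abbreviate

$$c=c_k,\qquad r=r_k,\qquad R=r_{k-1},\qquad \Delta=R^2-r^2.$$

For the run of iteration $k$, let $t_j=\tau_1+\dots+\tau_j$ and $T=t_J$. Let $\hat\tau=\max_j\tau_j$, with $\hat\tau=0$ if $J=0$. Then $\hat\tau\le\min\{T,c/100\}$. Put

$$H_j=L_k(x_j)-L^*,\qquad \bar H=E_{k-1}+\tfrac c2R^2.$$

Taking $u=u^{k-1}$ in (8) shows that $H_0\le\bar H$. By (5) and (11), $H_J=E_k-\frac c2r^2$. We set

$$d=\bar H-H_J=E_{k-1}-E_k+\tfrac c2(R^2+r^2), \tag{17}$$

$$X=d-Tr^2,\qquad\zeta=\min\{X,\,1.025\,cR^2\},$$

$$\theta_j=H_j-H_J-(T-t_j)r^2,\qquad I=2\sum_{j=1}^J\tau_j\theta_j.$$

When the iteration index matters, we write $d_k$ and $\Delta_k$.

**Lemma 1** *The quantities $\Delta$, $X$, $d$ and $I$ are nonnegative, and*

$$X\le(T+c+\hat\tau)\Delta+R\sqrt{\hat\tau(T+c)\Delta},\qquad I\ge(X-\zeta)^2/\Delta. \tag{18}$$

If $\Delta=0$, the first bound forces $X=\zeta=0$. In that case, all quotients with denominator $\Delta$ are read as zero.

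*Proof* Taking $x=x_{i-1}$ in (9), and using (10) and (13), gives

$$H_{i-1}-H_i\ge\tfrac{\tau_i}2(G_i^2+Y_i^2)\ge\tau_ir^2. \tag{19}$$

Hence $X$, $d$, $I$ and all the $\theta_j$ are nonnegative.

Let $b_j=R^2-\|u_k(x_j)\|^2$, so that $b_j\le R^2$ and $b_J=\Delta$. Apply (6) at $z^{k-1}$, with $(x',u')=(x_j,u_k(x_j))$. Because $\|y^{k-1}\|\le R$,

$$\bar H-H_j\le R\sum_{i\le j}\tau_iG_i+\tfrac c2b_j. \tag{20}$$

Write $S_j=\sum_{i\le j}\tau_i(G_i-R)^2$. Comparing (20) with the sum of the first inequality in (19), we obtain

$$S_j+\sum_{i\le j}\tau_i(Y_i^2-R^2)\le cb_j. \tag{21}$$

For $j=J$, this yields $0\le S_J\le(T+c)\Delta$. In particular, $\Delta\ge0$.

By (10) and (13), the intervals $[Y_i,G_i]$ lie in $[r,\infty)$ and have disjoint interiors. Fix $\eta>0$. The parts of these intervals below $R+\eta$ have total length at most $R-r+\eta$. The part of the $i$th interval above $R+\eta$ has length at most $(G_i-R)^2/(4\eta)$. Therefore

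$$\sum_{i\le j}\tau_i(G_i-Y_i)\le\inf_{\eta>0}\Big\{\hat\tau(R-r+\eta)+\frac{S_j}{4\eta}\Big\}=\hat\tau(R-r)+\sqrt{\hat\tau S_j}.$$

Insert this bound into (20). Using $R(R-r)\le\Delta$, the inequality $RY_i\le R^2+\frac12(Y_i^2-R^2)$, and (21), we find

$$\bar H-H_j\le t_jR^2+cb_j+\hat\tau\Delta+R\sqrt{\hat\tau S_j}-\tfrac12S_j. \tag{22}$$

The case $j=J$ proves the first bound in (18).

For the second bound, we may assume $X>\zeta$. Then $\zeta=1.025\,cR^2$, and the first bound implies $J\ge1$ and $\Delta>0$. The last two terms of (22) sum to at most $\hat\tau R^2/2$. Thus, for $1\le j\le J$,

$$X-\theta_j=\bar H-H_j-t_jr^2\le t_{j-1}\Delta+(c+\tfrac52\hat\tau)R^2\le t_{j-1}\Delta+\zeta.$$

Since $\theta_J=0$, it follows that $X-\zeta\le T\Delta$. Also, $\theta_j\ge\max\{0,X-\zeta-t\Delta\}$ for $t\in[t_{j-1},t_j]$. Integrating over $[0,T]$ gives $I\ge(X-\zeta)^2/\Delta$. □

**Lemma 2** *The quantity $P=X\zeta/\Delta$ satisfies $P\le\frac54cd+25c^2\Delta$.*

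*Proof* We may assume $\Delta>0$. If $X\le T\Delta$, then

$$P\le1.025\,cR^2X/\Delta=1.025\,c\,(X+r^2X/\Delta)\le1.025\,cd.$$

Now suppose that $X'=X-T\Delta>0$, so that $TR^2\le d$. With $\omega^2=\hat\tau(T+c)R^2$, Lemma 1 gives $X'\le1.01\,c\Delta+\omega\sqrt\Delta$.

If $T\le c$, then $\omega^2\le1.01\,cTR^2\le1.01\,cd$. Hence

$$P\le X^2/\Delta\le(\omega+2.01\,c\sqrt\Delta)^2\le1.2\,\omega^2+6(2.01)^2c^2\Delta\le\tfrac54cd+25c^2\Delta.$$

If $T>c$, then $\omega^2\le2\hat\tau TR^2\le cd/50$. Using $\zeta^2/\Delta\le P$, we get

$$P=T\zeta+\frac{X'\zeta}\Delta\le1.025\,cd+\frac{\zeta^2}{12\Delta}+\frac{3X'^2}\Delta\le1.025\,cd+\frac P{12}+6\omega^2+7c^2\Delta.$$

Thus $P\le\frac{12}{11}(1.145\,cd+7c^2\Delta)$, which implies the claim. □

**Lemma 3** *For every saddle point $z^*$,*

$$\|z^k-z^*\|^2\le\|z^{k-1}-z^*\|^2+e_k^2, \tag{23}$$

$$\begin{aligned}\|p^k-p^*\|^2&\le\max\{\|p^{k-1}-p^*\|^2,\ V_k\},\\ \|x^k-x^*\|^2&\le\max\{\|x^{k-1}-x^*\|^2,\ V_k+c^2r^2/4\}.\end{aligned} \tag{24}$$

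*Moreover, with $q=0.97$,*

$$V_k-V_{k-1}\le\tfrac32cd-\beta cr^2+51c^2\Delta, \tag{25}$$

$$V_k-V_{k-1}\le-\tfrac1{40}cd+q\,e_{k-1}^2\Delta/R^2+50c^2\Delta. \tag{26}$$

*Proof* Taking $u=0$ in (8) shows that $L_k(x^*)\le L^*$. So (9) gives

$$\|x_j-x^*\|^2-\|x_{j-1}-x^*\|^2\le-2\tau_jH_j-\tau_j^2r^2.$$

Substitute $H_j=H_J+(T-t_j)r^2+\theta_j$ and sum, using $\sum_j\big(2\tau_j(T-t_j)+\tau_j^2\big)=T^2$. The result is

$$\|x^k-x^*\|^2-\|x^{k-1}-x^*\|^2\le-2T\big(E_k-\tfrac c2r^2\big)-T^2r^2-I. \tag{27}$$

For the multipliers, (7) and (11) give

$$\|p^k-p^*\|^2-\|p^{k-1}-p^*\|^2=-2c\langle u^k,p^k-p^*\rangle-c^2r^2\le2cE_k-c^2r^2-\beta cr^2. \tag{28}$$

We first deduce (24). If $E_k\le0$, the dual distance does not increase by (28), and $\|x^k-x^*\|^2\le V_k$ by (16). If $E_k>0$, then $\|p^k-p^*\|^2\le V_k$ by (16). In this case, either $E_k\ge\frac c2r^2$ and the primal distance does not increase by (27), or else $e_k^2\le c^2r^2/4$. This proves (24).

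Next, put $M=E_k-(c-T)r^2$. Adding (27) and (28) gives

$$\|z^k-z^*\|^2-\|z^{k-1}-z^*\|^2\le e_k^2-M^2/r^2-cTr^2-\beta cr^2-I.$$

This proves (23), and also

$$V_k-V_{k-1}\le\Gamma-cTr^2-\beta cr^2,\qquad\text{where }\ \Gamma=\frac{E_{k-1}^2}{R^2}-\frac{M^2}{r^2}-I. \tag{29}$$

By (17), $E_{k-1}=M+X-\frac c2\Delta$. Since $R^2=r^2+\Delta$, the Cauchy–Schwarz inequality gives

$$(M+s)^2/R^2\le M^2/r^2+s^2/\Delta.$$

Apply it first with $s=X-\frac c2\Delta$, and then with $s=X-\zeta-\frac c2\Delta$. Together with the bound on $I$ in (18), these choices yield, respectively,

$$\Gamma\le2P-\zeta^2/\Delta-cX+c^2\Delta/4, \tag{30}$$

$$\Gamma\le\frac{E_{k-1}^2-(E_{k-1}-\zeta)^2}{R^2}-c(X-\zeta)+\frac{c^2\Delta}4\le\frac{2\zeta\bar H}{R^2}-cX+\frac{c^2\Delta}4. \tag{31}$$

Because $X+Tr^2=d$, inequality (25) follows from (29), (30) and Lemma 2.

For (26), average (30) and (31) with weights $0.39$ and $0.61$. Completing the square in $\zeta$ gives

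$$-0.39\frac{\zeta^2}\Delta+1.22\frac{\zeta\bar H}{R^2}\le0.96\,\frac{\bar H^2\Delta}{R^4}.$$

Hence

$$V_k-V_{k-1}\le0.78P-cd+0.96\,\bar H^2\Delta/R^4+c^2\Delta/4.$$

Finally, $\bar H^2/R^2=(e_{k-1}+cR/2)^2\le1.01\,e_{k-1}^2+25.25\,c^2R^2$. Substituting this bound and Lemma 2 proves (26). □

### 4.2 Proof of Proposition 1

Lemma 1 shows that $\{r_k\}$ is nonincreasing. Summing (17) gives, for $k>\ell\ge1$,

$$(k-\ell)\,\underline c\,r_k^2\le E_k-E_\ell+\sum_{i=\ell+1}^kd_i. \tag{32}$$

*Part (a).* Suppose that $r_k\downarrow r_\infty>0$. Fix $z^*\in Z^*$, and choose $\ell$ with $r_\ell^2-r_\infty^2\le r_\infty^2/500$. For $k>\ell$, let

$$W=\max\{\|z^\ell-z^*\|^2,V_{\ell+1},\dots,V_k\}.$$

By (24), $\|p^i-p^*\|^2\le W$ for $\ell\le i\le k$. Hence $c_i^2r_i^2=\|p^i-p^{i-1}\|^2\le4W$ for $\ell<i\le k$. Using (24) again, and then (16), we get $\|x^i-x^*\|^2\le2W$ and $e_i^2\le2W$ for $\ell\le i\le k$.

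The last two terms of (26) at iteration $i$ thus sum to at most $202W\Delta_i/r_\infty^2$. Consequently,

$$V_j+\frac1{40}\sum_{i=\ell+1}^jc_id_i\le\|z^\ell-z^*\|^2+\frac W2\qquad(\ell<j\le k).$$

It follows that $W\le2\|z^\ell-z^*\|^2$, whatever the value of $k$. So $\{E_k\}$ is bounded and $\sum_id_i<\infty$, which contradicts (32). Thus $r_k\to0$. The other claims follow from (12) and the closedness of the graph of $\partial L$.

*Part (b).* Fix $\ell\ge1$, and let $z^*$ be the saddle point nearest to $z^\ell$. Put

$$K=\bar c^{\,2}r_\ell^2,\qquad A_\ell=D_\ell^2+64K,\qquad U_k=A_\ell\,(r_\ell/r_k)^{2q}.$$

We claim that, for all $k\ge\ell$,

$$V_k+\frac1{40}\sum_{i=\ell+1}^kc_id_i\le U_k-64K,\qquad\max\{\|x^k-x^*\|^2,\|p^k-p^*\|^2\}\le U_k-63K. \tag{33}$$

Both bounds hold for $k=\ell$. Suppose they hold for $k-1$. By (16), the last two terms of (26) sum to at most

$$\big(q(U_{k-1}-63K)+50K\big)\frac{\Delta_k}{r_{k-1}^2}\le qU_{k-1}\Big(1-\frac{r_k^2}{r_{k-1}^2}\Big)\le U_k-U_{k-1}.$$

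The last step uses $1+q(1-t)\le t^{-q}$ for $t\in(0,1]$. This proves the first bound for $k$, and the second follows from (24).

From (16) and (33), $E_k-E_\ell\le2r_\ell\sqrt{U_k}\le U_k/(4\bar c)$. The right-hand side of (32) is therefore at most $41U_k/\underline c$. Since $q<1$, we conclude that

$$r_k^4\le\frac{41\,A_\ell\,r_\ell^2}{\underline c^2\,(k-\ell)}\qquad(k>\ell\ge1). \tag{34}$$

Now take $\ell=1$. Then (34) gives $r_k=O(k^{-1/4})$, and (33) gives $r_k\|z^k\|=O(r_k^{1-q})\to0$. Hence $E_k$, $\langle u^k,p^k\rangle$ and $\langle x^k,y^k\rangle$ all tend to zero. By (5), both $F(x^k,u^k)$ and $Q(y^k,p^k)$ tend to $L^*$. The claims about accumulation points follow because $F$ is lower semicontinuous and $Q$ is upper semicontinuous.

*Part (c).* A maximal monotone operator on a Euclidean space is locally bounded at any point where its value is nonempty and bounded [17, Corollary 12.38]. Applied to $(\partial L)^{-1}$ at the origin, this shows that $\{z^k\}$ is bounded. By (a), $D_k\to0$, and so $A_k\to0$.

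Let $a_k=kr_k^2$. For $k\ge2$ and $\ell=\lfloor k/2\rfloor$, inequality (34) gives $a_k^2\le246A_\ell a_\ell/\underline c^2$. By induction,

$$a_k\le\max\{a_1,\ 246\sup\nolimits_\ell A_\ell/\underline c^2\}.$$

The same recursion, with $A_\ell\to0$, then shows that $a_k\to0$.

*Part (d).* By (14), $D_k=O(r_k^\alpha)$ and $A_k=O(r_k^{2\alpha})$. Let $\ell_0=1$, and let $\ell_{i+1}$ be the first index $k$ with $r_k\le r_{\ell_i}/2$. Let $z^*$ be the saddle point nearest to $z^{\ell_i}$.

For $\ell_i\le k<\ell_{i+1}$, (33) gives $\|z^k-z^*\|^2\le8A_{\ell_i}$. For $k=\ell_{i+1}$, (23) then gives $\|z^k-z^*\|^2\le8A_{\ell_i}+D_k^2$. Thus

$$\|z^k-z^{\ell_i}\|=O(2^{-\alpha i})\qquad(\ell_i\le k\le\ell_{i+1}).$$

So $\{z^k\}$ is a Cauchy sequence, and by (a) its limit is a saddle point.

If $\alpha=1$, then (34) gives $(r_k/r_\ell)^4\le C/(k-\ell)$, with $C$ independent of $k$ and $\ell$. The gaps $\ell_{i+1}-\ell_i$ are therefore bounded, which proves both linear rates. □

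### 4.3 Convergence of the whole sequence

In the absence of regularity, (33) still allows the iterates to grow slowly. Some strong convexity in the perturbation variable removes this possibility. As we explain after the proof, it can be arranged for every problem.

**Proposition 2** *Under the hypotheses of Proposition 1, suppose that $\bar c<\infty$ and that $F(x,u)-\frac\beta2\|u\|^2$ is convex for some $\beta>\frac32\bar c$. Then $\{z^k\}$ converges to a saddle point, $\sum_kr_k^2<\infty$, and $r_k=o(k^{-1/2})$.*

*Proof* For any $z^*\in Z^*$, let

$$\tilde V_k=V_k+\tfrac32\bar cE_k+52\,\bar c^{\,2}r_k^2.$$

By (17) and Lemma 1, $0\le d_k=E_{k-1}-E_k+c_kr_k^2+\frac{c_k}2\Delta_k$. Hence (25) implies

$$\tilde V_k\le\tilde V_{k-1}-c_k\big(\beta-\tfrac32\bar c\big)r_k^2. \tag{35}$$

If $E_k>0$, then $\|p^k-p^*\|^2\le V_k\le\tilde V_1$. Otherwise, the dual distance does not increase, by (28). So $\{p^k\}$ is bounded, and by (16) the sequence $\{E_k\}$ is bounded below.

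It follows that $\{V_k\}$ is bounded above, so $\{x^k\}$ is bounded by (24). It also follows that $\{\tilde V_k\}$ is bounded below, and hence converges. Summing (35) gives $\sum_kr_k^2<\infty$. Since $\{r_k\}$ is monotone, $kr_k^2\to0$.

We finish with Opial's argument [13]. Let $z'$ and $z''$ be accumulation points of $\{z^k\}$. Both are saddle points, by Proposition 1(a). The difference of the corresponding sequences $\{\tilde V_k\}$ is $\|z^k-z'\|^2-\|z^k-z''\|^2$, which therefore converges. Its limits along the two subsequences are $-\|z'-z''\|^2$ and $\|z'-z''\|^2$, so $z'=z''$. □

Now let $F$ be arbitrary, and choose $\rho>0$ and $\gamma\in(0,2/5)$. Apply the method to $F(x,u)+\frac\beta2\|u\|^2$, with $\beta=(1-\gamma)\rho$ and $c_k=\gamma\rho$. The saddle points are unchanged. The subproblem (8) and the test (12) are those of $F$ with penalty parameter $\rho$, while the multiplier update becomes

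$$p^k=p^{k-1}-\gamma\rho\,u^k.$$

Since $\beta>\frac32\gamma\rho$, Proposition 2 applies. This under-relaxed method thus converges in both the primal and the dual variables whenever a saddle point exists.

## 5 A projected gradient inner loop

We return to problem (1) and a general $\sigma>0$. Fix $k$, and write $\phi=\phi_k$. For the under-relaxed method, use $\rho$ in place of $c_k$ in (2), and $c_k=\gamma\rho$ below.

Let $y(x)$ be the element of least norm in $\nabla\phi(x)+N_B(x)$. We say that $x\in B$ *passes* if $\|y(x)\|^2\le\sigma\|u_k(x)\|^2$. Let $\Pi_B$ denote projection onto $B$, and let

$$D_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle.$$

For $x\in B$ and $\tau>0$, define

$$x_\tau=\Pi_B(x-\tau\nabla\phi(x)),\qquad s_\tau=(x-x_\tau)/\tau,$$

$$\delta_\tau=\nabla\phi(x_\tau)-\nabla\phi(x),\qquad\Upsilon_\tau=\|s_\tau\|^2-\tfrac2\tau D_\phi(x_\tau,x).$$

The stepsize $\tau$ is *stable* if $D_\phi(x,x_\tau)\ge\tau\|\delta_\tau\|^2$. It *overshoots* if $\Upsilon_\tau<\sigma\|u_k(x_\tau)\|^2$.

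The inner loop starts from $x=x^{k-1}$, where $x^0\in B$ is arbitrary.

1. If $x$ passes, return $x^k=x$ and $y^k=y(x)$. Otherwise, set $\tau=c_k/(100\sigma)$.
2. Halve $\tau$ until it is stable. If it does not overshoot, replace $x$ by $x_\tau$ and go to Step 1.
3. Otherwise, bisect $[0,\tau]$. At each midpoint $t$, take the first action that applies:
   - if $t$ is not stable, set $\tau=t$ and go to Step 2;
   - if $t$ overshoots, make it the right endpoint;
   - if $x_t$ passes, return $x^k=x_t$ and $y^k=y(x_t)$;
   - otherwise, make $t$ the left endpoint.

**Proposition 3** *Suppose that (1) has a KKT point. Each step of the inner loop is found after finitely many trials. If the loop returns, its output satisfies (11)–(13) with $u^k=u_k(x^k)$ and $p^k=p^{k-1}-c_ku^k$. If it never returns, its iterates converge to a point $\bar x$ such that $(\bar x,p^{k-1})$ is a KKT point, and their residuals $y(x_j)$ and $u_k(x_j)$ tend to zero.*

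*Proof* *The steps form a descent run.* The vector $n_\tau=s_\tau-\nabla\phi(x)$ belongs to $N_B(x_\tau)$. By convexity, every $x'\in B$ therefore satisfies

$$\phi(x')\ge\phi(x_\tau)-D_\phi(x_\tau,x)+\langle s_\tau,x'-x_\tau\rangle.$$

After expanding the squares, this is (9) with $Y_j^2=\Upsilon_\tau$.

Also, $v_\tau=s_\tau+\delta_\tau\in\partial L_k(x_\tau)$. We have $D_\phi(x,x_\tau)+D_\phi(x_\tau,x)=-\tau\langle s_\tau,\delta_\tau\rangle$, so a stable $\tau$ satisfies

$$\Upsilon_\tau-\|v_\tau\|^2=\tfrac2\tau D_\phi(x,x_\tau)-\|\delta_\tau\|^2\ge\|\delta_\tau\|^2. \tag{36}$$

Since $x=\Pi_B\big(x+\tau(y(x)-\nabla\phi(x))\big)$ and $\Pi_B$ is nonexpansive, $\|s_\tau\|\le\|y(x)\|$. For stable $\tau$, we thus have

$$\|y(x)\|\ge\|s_\tau\|\ge\sqrt{\Upsilon_\tau}\ge\|y(x_\tau)\|,$$

which proves (10). The last step does not overshoot, so (13) holds. Conditions (11) and (12) hold by construction.

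*Small stepsizes are stable.* The function $D_\phi(\cdot,x_\tau)$ is nonnegative, and its gradient at $x$ is $\delta_\tau$. Suppose that $\nabla\phi$ is $1/(2\tau)$-Lipschitz on the segment from $x$ to $x-2\tau\delta_\tau$. The descent lemma then gives

$$0\le D_\phi(x-2\tau\delta_\tau,x_\tau)\le D_\phi(x,x_\tau)-\tau\|\delta_\tau\|^2.$$

Hence all sufficiently small $\tau$ are stable, uniformly for $x$ in bounded subsets of $B$. In particular, only finitely many halvings and returns to Step 2 can occur at a given $x$.

*Bisection is finite.* Suppose it is not, and let $t_*$ be the common limit of the endpoints. The point $x$ does not pass, $\|y(\cdot)\|$ is lower semicontinuous, and $\Upsilon_t\ge\|y(x_t)\|^2$ for small $t$. So small stepsizes do not overshoot, and $t_*>0$. By continuity, $t_*$ is stable and $\Upsilon_{t_*}=\sigma\|u_k(x_{t_*})\|^2$.

We show that $x_t$ passes for all $t$ near $t_*$, which contradicts the choice of the left endpoints. If $\delta_{t_*}\ne0$, this follows from (36) and continuity.

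If $\delta_{t_*}=0$, then $L_k$ is affine on the segment $[x,x_{t_*}]$. Strong convexity in $u$ of the minimand in (8) forces $u_k(x_{t_*})=u_k(x)$. Thus $v_{t_*}=s_{t_*}$ and

$$\|s_{t_*}\|^2=\Upsilon_{t_*}=\sigma\|u_k(x)\|^2<\|y(x)\|^2.$$

Now $\langle n_{t_*},s_{t_*}\rangle\le0$. Equality would give $n_{t_*}\in N_B(x)$, and so $s_{t_*}\in\partial L_k(x)$, contradicting the minimality of $\|y(x)\|$. The inequality is therefore strict. For a small fixed $\eta>0$, the subgradient $v_t+\eta n_t\in\partial L_k(x_t)$ then has squared norm below $\sigma\|u_k(x_t)\|^2$ at $t=t_*$. By continuity, the same holds for nearby $t$.

*An infinite inner loop solves the problem.* Suppose that $\sum_j\tau_j<\infty$. Since $G_j\le G_1$, the iterates $x_j$ are bounded. The accepted stepsizes are then bounded away from zero, a contradiction. So $\sum_j\tau_j=\infty$.

For any saddle point $(x^*,p^*)$, (6) gives

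$$L_k(x)\ge L^*+\langle p^*-p^{k-1},u_k(x)\rangle+\tfrac{c_k}2\|u_k(x)\|^2, \tag{37}$$

so $L_k$ is bounded below. By (9) and (10), $\sum_j\tau_jY_j^2<\infty$ and $Y_j\downarrow0$. No $x_j$ passes, so both $y(x_j)$ and $u_k(x_j)$ tend to zero.

By (37), the nonincreasing sequence $\{L_k(x_j)\}$ stays at or above $L^*\ge L_k(x^*)$. Hence (9) shows that $\|x_j-x^*\|$ is nonincreasing. Let $\bar x$ be an accumulation point of $\{x_j\}$. The graph of $\partial L$ is closed, so $(\bar x,p^{k-1})$ is a saddle point. Taking $x^*=\bar x$ gives $x_j\to\bar x$. □

## 6 A divergent example

Some restriction on the inner loop is necessary, even when the saddle point is unique and the subproblems are strongly convex.

**Proposition 4** *For every $\sigma>0$ and every constant penalty parameter $c>0$, there is a one-variable instance of (1), with a unique KKT point, on which the following method can have $\|u^k\|\to\infty$: keep $x^{k-1}$ if it satisfies (3) for the new subproblem, and otherwise minimize $\phi_k$ exactly.*

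*Proof* Let $a=\frac25\sqrt\sigma$. Take $f=0$, $h(x)=ax/c$ and $B=\mathbb R$, with no inequality constraints. The only KKT point is $(0,0)$. For a current multiplier $\lambda$, the test (3) reads

$$|\lambda+ax|\le\tfrac52a|x|,$$

and the updated multiplier is $\lambda+ax$.

Start from $(x,\lambda)=(\xi,0)$ with $\xi\ne0$. The warm start is accepted twice, which leads to $(\xi,2a\xi)$. It fails the test at the third iteration, where exact minimization and the multiplier update lead to $(-2\xi,0)$. This pattern repeats, so $|x^k|$ doubles every three iterations. □

On this problem, one step of Newton's method, or of conjugate gradients with exact line search, is an exact minimization. The example concerns fixed parameters. The implementation in [6] also adjusts $\sigma$ and $c_k$, and in particular reduces $\sigma$ whenever a warm start passes.

## 7 Concluding discussion

Criterion (4) uses an auxiliary sequence to control the errors of an arbitrary solver. Our results show that a suitably stopped gradient solver needs no such sequence, and that the tolerance may then be any positive number. Residual monotonicity of the kind in Lemma 1 also underlies the analysis of non-Euclidean proximal point methods in [11]. The additional ingredient here is the function $V_k$, which controls the iterates without any condition on the ratio of primal to dual motion.

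The results have three main limitations.

First, for the full multiplier step and with neither regularity hypothesis of Proposition 1(c,d), we prove convergence of residuals and objective values, but not boundedness of the iterates. We do not know whether the under-relaxation in Sect. 4.3 is necessary, and the constants $1/100$ and $2/5$ have not been optimized.

Second, conjugate gradient and quasi-Newton iterations need not form descent runs, so the solver tested in [6] is not covered. Proposition 4 rules out a theorem for arbitrary solvers with fixed parameters. It does not show that the stepsize cap and the shortened last step are each needed.

Third, our rates count multiplier updates. We have not bounded the number of bisection trials, and we have not tested the inner loop of Sect. 5 computationally.

## References

1. Alves, M.M., Svaiter, B.F.: A note on Fejér-monotone sequences in product spaces and its applications to the dual convergence of augmented Lagrangian methods. Math. Program. **155**, 613–616 (2016)
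2. Dostál, Z., Friedlander, A., Santos, S.A.: Augmented Lagrangians with adaptive precision control for quadratic programming with equality constraints. Comput. Optim. Appl. **14**(1), 37–53 (1999)
3. Dostál, Z., Friedlander, A., Santos, S.A.: Augmented Lagrangians with adaptive precision control for quadratic programming with simple bounds and equality constraints. SIAM J. Optim. **13**(4), 1120–1140 (2003)
4. Rockafellar, R.T.: Conjugate Duality and Optimization. SIAM, Philadelphia (1974)
5. Eckstein, J., Silva, P.J.S.: Proximal methods for nonlinear programming: double regularization and inexact subproblems. Comput. Optim. Appl. **46**(2), 279–304 (2010)
6. Eckstein, J., Silva, P.J.S.: A practical relative error criterion for augmented Lagrangians. Math. Program. **141**, 319–348 (2013)
7. Eckstein, J., Yu, C.: Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809 (2025)
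8. Elman, H.C., Golub, G.H.: Inexact and preconditioned Uzawa algorithms for saddle point problems. SIAM J. Numer. Anal. **31**(6), 1645–1661 (1994)
9. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. **22**(2), 384–407 (2012)
10. Goldstein, T., Li, M., Yuan, X., Esser, E., Baraniuk, R.: Adaptive primal-dual hybrid gradient methods for saddle-point problems. arXiv:1305.0546 (2013)
11. Laude, E., Patrinos, P.: Anisotropic proximal point algorithm. arXiv:2312.09834 (2023)
12. Liu, Y., Xu, Y., Yin, W.: Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. arXiv:1811.08937 (2018)
13. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
14. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
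15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**(2), 97–116 (1976)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Sujanani, A., Ghadimi, S., Wolkowicz, H.: Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170 (2026)
19. Teboulle, M., Vaisbourd, Y.: An elementary approach to tight worst case complexity analysis of gradient based methods. Math. Program. **201**, 63–96 (2023)
20. Xu, Y.: First-order methods for constrained convex programming based on linearized augmented Lagrangian function. arXiv:1711.08020 (2017)
21. Zhao, X.-Y., Chen, L.: On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion. arXiv:1910.06937 (2019)
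22. Zhu, J., Liang, L., Yang, L., Toh, K.-C.: ripALM: a relative-type inexact proximal augmented Lagrangian method for linearly constrained convex optimization. arXiv:2411.13267 (2024)
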